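# Two-Channel Mixed $\mathcal H_2/\mathcal H_\infty$ Control by Standard Riccati Equations: Exact Reduction and a Plant-Independent Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed $\mathcal H_2/\mathcal H_\infty$ control is solved by one Riccati equation when its two performance channels coincide. With distinct channels, the available methods are semidefinite programming and coupled Riccati equations, whose iterative solution is poorly understood. We show that the two-channel cost is exactly the minimum, over an output injection, of a single-channel cost. Alternating between the policy and the injection keeps every iterate feasible. For positive definite weights, each round multiplies the optimality gap by at most $1-1/\kappa$, where $\kappa$ is the relative condition number of the two weights. Thus *$O(\kappa\log(\kappa/\delta))$ standard Riccati equations give relative accuracy $\delta$, for every plant, every dimension and every feasible robustness level*. The same bound holds for output feedback, and in both settings the optimum is attained. The reduction also gives an $O(1/t)$ method for singular $\mathcal H_2$ weights, a globally convergent policy iteration, and a proof of a conjecture of Pai, Watanabe, Tang and Zheng.

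## 1 Introduction

The mixed $\mathcal H_2/\mathcal H_\infty$ problem of Bernstein and Haddad [2] minimizes a Riccati upper bound on the $\mathcal H_2$ cost of one output, while the $\mathcal H_\infty$ norm of a second output is kept below a level $\beta$. If the outputs agree, the central $\mathcal H_\infty$ controller is optimal [5, 6]. If they differ, one must solve either coupled nonlinear matrix equations [2] or a convex program with order $n^2$ variables [3], where $n$ is the state dimension.

Pai, Watanabe, Tang and Zheng [1] recently proved that every stationary point of the two-channel state-feedback problem is a global minimizer, and that a stationary point exists for large $\beta$. They proposed a policy iteration that is much faster than semidefinite programming in their large examples. At smaller levels, however, it cycles or leaves the feasible set. They conjectured convergence for large $\beta$ and asked for scalable algorithms with guarantees.

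The underlying question is whether two-channel design can be carried out with the Riccati solvers of single-channel design, including when the robustness constraint is tight. We show that it can, with a number of Riccati equations that is bounded in terms of the weights and the accuracy alone.

### 1.1 Our contributions

1. **An exact reduction.** The two-channel problem is a joint minimization of a single-channel cost over a feedback gain and an output injection (Theorem 1). Each partial minimization is one standard Riccati equation.

2. **A plant-independent rate.** For positive definite weights, alternating minimization converges globally at the rate $1-1/\kappa$, and the optimum is attained at every feasible $\beta$ (Theorem 2). The bound does not deteriorate as $\beta$ approaches the optimal $\mathcal H_\infty$ level. It extends to the output-feedback problem of [2] (Theorem 5). For a singular $\mathcal H_2$ state weight we obtain the rate $O(1/t)$ (Theorem 3).

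3. **Policy iteration at every level.** Changing one scalar in the update of [1] makes it feasible, monotone and globally convergent for positive definite weights (Theorem 4). We also prove the conjecture of [1] for the unmodified update (Corollary 1).

### 1.2 Related work

**Mixed $\mathcal H_2/\mathcal H_\infty$ control.** The coupled equations of [2] have been treated by homotopy methods [9], and by Newton's method with guarantees for sufficiently large $\beta$ [10]. They are in current use, for example in gravitational-wave detector design [11]. The convex formulation and the reduction of output feedback to state feedback are due to Khargonekar and Rotea [3]. We use the non-strict form of the convex formulation, as in [1]. Lessard [12] alternates two Riccati equations for a different, decentralized problem and observes dimension-independent convergence numerically. We know of no earlier plant-independent iteration bound for the two-channel problem.

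**Policy optimization.** Zhang, Hu and Başar [8] extended Kleinman's iteration [16] to the single-channel problem. They proved that it preserves feasibility, with a sublinear global rate and a superlinear local rate. Step 2 in Appendix C is a version of their argument.

**Inner approximation methods.** In convex coordinates, our iteration is a matrix analogue of the moving balls method [13]. Inner approximations of matrix inequalities, with semidefinite subproblems, appear in [14]. Comparing the next iterate with a point on the segment to the optimum is a standard device [15]. What is new here is an approximation whose curvature equals the $\mathcal H_2$ weight, so that a Riccati equation solves the subproblem exactly.

### 1.3 Paper outline

Section 2 states the problem and Section 3 gives the reduction. Section 4 presents the convergence results, and Section 5 proves the main estimate. The remaining proofs are in the appendices.

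**Notations.** We write $\langle M,\Sigma\rangle=\operatorname{tr}(M^\top\Sigma)$, $\varepsilon=\beta^{-2}$, $A_K=A+BK$ and $\Phi_K=\begin{bmatrix}I\\K\end{bmatrix}$.

## 2 Preliminaries

### 2.1 The two-channel problem

Consider $\dot x=Ax+Bu+B_ww$ with $x\in\mathbb R^n$, $u=Kx\in\mathbb R^m$ and $W=B_wB_w^\top$. The performance outputs are
$$z_i=M_i^{1/2}\begin{bmatrix}x\\u\end{bmatrix},\qquad M_i=\operatorname{diag}(Q_i,R_i),\qquad i\in\{2,\infty\}.$$
A gain $K$ is *feasible* if $A_K$ is Hurwitz and the $\mathcal H_\infty$ norm from $w$ to $z_\infty$ is less than $\beta$. Let $\mathcal K_\beta$ be the set of feasible gains.

**Assumption 1.** $Q_\infty,R_\infty,R_2\succ0$, $\;Q_2,W\succeq0$, and $\mathcal K_\beta\neq\emptyset$.

This is assumed throughout. Unlike [1], we allow singular $W$, which is needed for output feedback.

For $K\in\mathcal K_\beta$, put $S_K=Q_\infty+K^\top R_\infty K$ and let $X_K\succeq 0$ solve
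$$A_KX_K+X_KA_K^\top+\varepsilon X_KS_KX_K+W=0,\qquad \tilde A_K:=A_K+\varepsilon X_KS_K\ \text{ Hurwitz}.\tag{1}$$
The problem studied in [1, 2, 3] is
$$J^*=\inf_{K\in\mathcal K_\beta}J(K),\qquad J(K)=\operatorname{tr}\big((Q_2+K^\top R_2K)X_K\big).\tag{2}$$
The cost $J$ bounds the squared $\mathcal H_2$ norm from $w$ to $z_2$. Both $X_K$ and $J$ are analytic in $K$, by the implicit function theorem. By [1, Lemma 4], $\nabla J(K)=2G_KX_K$, where
$$\begin{aligned}&\tilde A_K^\top\Gamma_K+\Gamma_K\tilde A_K+Q_2+K^\top R_2K=0,\\ &G_K=R_2K+B^\top\Gamma_K+\varepsilon R_\infty KX_K\Gamma_K .\end{aligned}\tag{3}$$

When $Q_2\succ0$, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $M_2^{-1}M_\infty$. Thus
$$\lambda_{\min}M_2\preceq M_\infty\preceq\lambda_{\max}M_2,\qquad \kappa:=\lambda_{\max}/\lambda_{\min}.\tag{4}$$
The number $\kappa$ measures the mismatch of the channels. It does not involve $A$, $B$, $W$ or $\beta$.

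### 2.2 Two classical facts

Sources and short proofs for the following lemmas are given in Appendix A.

**Lemma 1 (Bounded real lemma).** *For a square matrix $F$ and $S,W\succeq0$, the following are equivalent.*

1. *$F$ is Hurwitz and $\|S^{1/2}(sI-F)^{-1}W^{1/2}\|_{\mathcal H_\infty}<\beta$.*
2. *Some $X'\succ0$ satisfies $FX'+X'F^\top+\varepsilon X'SX'+W\prec0$.*
3. *Some $X\succeq0$ satisfies $FX+XF^\top+\varepsilon XSX+W=0$ with $F+\varepsilon XS$ Hurwitz.*
4. *Some $P\succeq0$ satisfies $F^\top P+PF+\varepsilon PWP+S=0$ with $F+\varepsilon WP$ Hurwitz.*

*In this case $X$ and $P$ are unique and $\operatorname{tr}(SX)=\operatorname{tr}(WP)$. Moreover, $X$ is a limit of matrices $X'$ as in item 2, and $X\preceq X'$ for every symmetric solution $X'$ of the non-strict inequality. The transposed statements hold for $P$.*

A *single-channel plant* $(A,B,W,M)$ is an instance of (2) with $M_2=M_\infty=M=\operatorname{diag}(Q,R)\succ0$.

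**Lemma 2 (Single-channel solution).** *If a single-channel plant has a feasible gain, then*
$$\mathcal Q(P):=A^\top P+PA+P(\varepsilon W-BR^{-1}B^\top)P+Q=0\tag{5}$$
*has a unique solution $P\succeq0$ with $A+(\varepsilon W-BR^{-1}B^\top)P$ Hurwitz. The* central gain *$-R^{-1}B^\top P$ is feasible and optimal, with cost $\operatorname{tr}(WP)$. Moreover, $P\preceq P_K$ for each feasible $K$, where $P_K$ is the closed-loop solution in Lemma 1(4).*

## 3 An Exact Reduction to One Channel

For $Z\in\mathbb R^{(n+m)\times n}$, define
$$\mathcal R(Z)=[A\;\;B]Z+Z^\top[A\;\;B]^\top+\varepsilon Z^\top M_\infty Z+W.$$
For a symmetric matrix $\Sigma=\begin{bmatrix}X&Y^\top\\Y&U\end{bmatrix}$, write $Z(\Sigma)=\begin{bmatrix}X\\Y\end{bmatrix}$. The lifted feasible set
$$\mathcal C=\{\Sigma\succeq0:\ \mathcal R(Z(\Sigma))\preceq0\}$$
is closed and convex. For $K\in\mathcal K_\beta$, put $Z_K=\Phi_KX_K$ and $\Sigma_K=\Phi_KX_K\Phi_K^\top$. Equation (1) says that $\mathcal R(Z_K)=0$. Hence $\Sigma_K\in\mathcal C$, and $J(K)=\langle M_2,\Sigma_K\rangle$.

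Fix a weight $M=\operatorname{diag}(Q,R)\succeq M_\infty$ and let $N=M-M_\infty$. For $H\in\mathbb R^{(n+m)\times n}$, define the single-channel plant $\mathcal P_H=(A_H,B_H,W_H,M)$ by
$$[A_H\;\;B_H]=[A\;\;B]-\varepsilon H^\top N,\qquad W_H=W+\varepsilon H^\top NH.\tag{6}$$
This plant injects a noisy copy of the output $N^{1/2}\begin{bmatrix}x\\u\end{bmatrix}$ into the state equation. Its Riccati map satisfies
$$\begin{aligned}\mathcal R_H(Z)&:=[A_H\;\;B_H]Z+Z^\top[A_H\;\;B_H]^\top+\varepsilon Z^\top MZ+W_H\\&\phantom{:}=\mathcal R(Z)+\varepsilon(Z-H)^\top N(Z-H).\end{aligned}\tag{7}$$
Let $J_H(K)$ be the cost of $K$ for $\mathcal P_H$, with $J_H(K)=+\infty$ if $K$ is infeasible for $\mathcal P_H$.

**Theorem 1.** *A gain belongs to $\mathcal K_\beta$ if and only if it is feasible for some $\mathcal P_H$. For $K\in\mathcal K_\beta$,*
$$\langle M,\Sigma_K\rangle=\min_HJ_H(K),$$
*and $H=Z_K$ attains the minimum. In particular, if $M=cM_2$ with $c\ge\lambda_{\max}$, then $cJ(K)=\min_HJ_H(K)$.*

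**Proof.** Let $K$ be feasible for $\mathcal P_H$. By Lemma 1, $\mathcal R_H(\Phi_KX')\prec0$ for some $X'\succ0$. Then (7) gives $\mathcal R(\Phi_KX')\prec0$, so $K\in\mathcal K_\beta$. Likewise, the stabilizing solution $X$ of $\mathcal R_H(\Phi_KX)=0$ satisfies $\mathcal R(\Phi_KX)\preceq0$. Therefore $X_K\preceq X$ and $\langle M,\Sigma_K\rangle\le J_H(K)$.

Conversely, let $K\in\mathcal K_\beta$ and $H=Z_K$. Then $\mathcal R_H(\Phi_KX_K)=0$ by (7), and
$$A_H+B_HK+\varepsilon X_K\Phi_K^\top M\Phi_K=A_K+\varepsilon X_K\Phi_K^\top(M-N)\Phi_K=\tilde A_K$$
is Hurwitz. By Lemma 1, $K$ is feasible for $\mathcal P_H$ with stabilizing solution $X_K$. Hence $J_H(K)=\langle M,\Sigma_K\rangle$. ∎

## 4 Global Convergence at Every Robustness Level

### 4.1 The alternating Riccati iteration

By Theorem 1, minimizing $J_H(K)$ over $H$ amounts to solving (1). By Lemma 2, minimizing it over $K$ amounts to solving (5). This leads to the following step.

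> **Riccati step with weight $M$.** Given $K\in\mathcal K_\beta$:
>
> 1. Solve (1) and set $H=\Phi_KX_K$.
> 2. Solve (5) for the plant $\mathcal P_H$ and return $K^+=-R^{-1}B_H^\top P$.

Theorem 1 shows that the step is well defined and that $K^+\in\mathcal K_\beta$. It needs no step size, line search or projection. Let $K_{\rm c}\in\mathcal K_\beta$ be the central gain of $(A,B,W,M_\infty)$, which is the usual $\mathcal H_\infty$ state-feedback gain.

**Theorem 2.** *Suppose $Q_2\succ0$. Starting from any $K_0\in\mathcal K_\beta$, generate $K_t$ by Riccati steps with weight $M=\lambda_{\max}M_2$.*

1. *The infimum in (2) is attained in $\mathcal K_\beta$.*
2. *For all $t\ge0$,*
$$J(K_{t+1})-J^*\le\Big(1-\frac1\kappa\Big)\big(J(K_t)-J^*\big).\tag{8}$$
3. *If $K_0=K_{\rm c}$, then*
$$J(K_t)\le\Big[1+(\kappa-1)\Big(1-\frac1\kappa\Big)^t\Big]J^*.\tag{9}$$
4. *If $W\succ0$, the minimizer $K^*$ is unique, it is the only stationary point, and $K_t\to K^*$ linearly.*

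The proof is in Section 5. By (9), for $0<\delta<1$, a feasible gain with cost at most $(1+\delta)J^*$ is obtained from
$$1+2\lceil\kappa\log(\kappa/\delta)\rceil$$
Riccati equations of size $n$. For $m=O(n)$, standard solvers need $O(n^3)$ operations per equation. A generic dense Newton step for the convex program needs $O(n^6)$.

Inequality (8) also gives a stopping rule, since it rearranges to $J(K_t)-J^*\le\kappa\,(J(K_t)-J(K_{t+1}))$.

**Remark 1 (Existence).** For $Q_2,W\succ0$, items 1 and 4 show that the coupled optimality equations of [1, Corollary 2] have exactly one stabilizing solution at every feasible level. In [1, Theorem 4], existence is obtained for large $\beta$. The non-attainment seen in [1, Example 3] can occur only when $Q_2$ is singular.

**Example 1 (The order in $\kappa$ is exact for this iteration).** Let $A=-1$, $B=0$, $\beta=1$ and $W=1-\sigma^2$ with $0<\sigma<1$. Let $Q_2=R_2=Q_\infty=1$ and $R_\infty=1/\kappa$. The optimal gain is $k=0$. Near it,
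$$X_k=1-\sigma+O(k^2),\qquad B_H=-(1-1/\kappa)kX_k,\qquad P=(1+\sigma)^{-1}+O(k^2).$$
Hence
$$k^+=\Big(1-\frac1\kappa\Big)\frac{1-\sigma}{1+\sigma}\,k+O(k^3).$$
The cost gap is of order $k^2$. For small $\sigma$, it takes order $\kappa$ steps to reduce the gap by a constant factor.

For singular $Q_2$, we let the weight grow with $t$.

**Theorem 3.** *Let $Q_2\succeq0$ and choose $\ell>0$ with $M_2\preceq\ell M_\infty$. Set $K_0=K_{\rm c}$, and obtain $K_t$ from $K_{t-1}$ by a Riccati step with weight $M_\infty+\frac{t}{2\ell}M_2$. Then for all $t\ge1$ and $\Sigma\in\mathcal C$,*
$$J(K_t)\le\langle M_2,\Sigma\rangle+\frac{6\ell\,\langle M_\infty,\Sigma\rangle}{t+1}.$$

The proof is in Appendix B. Taking $\Sigma=\Sigma_K$ for arbitrary $K\in\mathcal K_\beta$ shows that $J(K_t)\to J^*$. Under the assumptions of [1], some $\Sigma\in\mathcal C$ has $\langle M_2,\Sigma\rangle=J^*$ [1, Proposition 1]. The gap is then $O(1/t)$, even if the optimum lies on the boundary of $\mathcal K_\beta$.

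### 4.2 Policy iteration

Instead of solving $\mathcal P_H$ exactly, one can perform a single policy improvement on it. For $M=cM_2$, this turns out to be the explicit update
$$K^+=K-R_2^{-1}G_K\,(I+c\,\varepsilon X_K\Gamma_K)^{-1}.\tag{10}$$

**Theorem 4.** *Suppose $Q_2,W\succ0$ and $c\ge\lambda_{\max}$. From every $K_0\in\mathcal K_\beta$, the iterates of (10) stay in $\mathcal K_\beta$, their costs are nonincreasing, and $K_t\to K^*$. Moreover,*
$$\limsup_{t\to\infty}\|K_t-K^*\|^{1/t}\le1-\lambda_{\min}/c,$$
*which equals $1-1/\kappa$ for $c=\lambda_{\max}$.*

If $R_\infty=\alpha^2R_2$, the choice $c=\alpha^2$ turns (10) into
$$K^+=-R_2^{-1}B^\top\Gamma_K(I+\alpha^2\varepsilon X_K\Gamma_K)^{-1}.\tag{11}$$
This is the update whose convergence for large $\beta$ is conjectured in [1, Section 6.1]. Its constant accounts for the input weights only, whereas Theorem 4 also requires $Q_\infty\preceq cQ_2$.

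**Corollary 1.** *Suppose $W\succ0$, $R_\infty=\alpha^2R_2$, and $(Q_2^{1/2},A)$ is detectable.*

1. *If $Q_\infty\preceq\alpha^2Q_2$, then (11) stays feasible and converges to the global minimizer for every feasible $\beta$ and every $K_0\in\mathcal K_\beta$.*
2. *In general, for each compact set $\mathcal D$ of stabilizing gains there is a $\bar\beta$ such that the same holds for all $\beta>\bar\beta$ and all $K_0\in\mathcal D$.*

Both results are proved in Appendix C. The next example shows that (11) can fail even locally.

**Example 2.** Let $A=-5/2$, $B=1$, $W=2$, $\beta=1$, $Q_2=R_2=R_\infty=1$ and $Q_\infty=5$. At $k=-1$ we have $X=1/2$, $\tilde A=-1/2$, $\Gamma=2$ and $G=0$, so this gain is optimal. Differentiating (1) and (3) gives $dX/dk=1/2$, $d\Gamma/dk=10$ and $dG/dk=6$. The slope of (10) at the optimum is therefore $1-6/(1+c)$. For (11), $c=1$ and the slope is $-2$, so the optimum is repelling. For $c=\lambda_{\max}=5$, the slope is $0$.

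### 4.3 Output feedback

Suppose that only $y=Cx+V^{1/2}v$ is measured, with $V\succ0$. Consider controllers $\dot\xi=A_c\xi+B_cy$, $u=C_c\xi$ of any order, and set
$$\mathbf A=\begin{bmatrix}A&BC_c\\B_cC&A_c\end{bmatrix},\quad \mathbf W=\operatorname{diag}(W,B_cVB_c^\top),\quad \mathbf S_i=\operatorname{diag}(Q_i,C_c^\top R_iC_c).$$
A controller is feasible if $(\mathbf A,\mathbf S_\infty,\mathbf W)$ satisfies the conditions of Lemma 1. Its cost is $\operatorname{tr}(\mathbf S_2\mathbf X)$, where $\mathbf X$ is the stabilizing solution in Lemma 1(3). Let $J^*_{\rm of}$ be the infimum over all orders.

**Theorem 5.** *Suppose $Q_2,W\succ0$ and some controller is feasible. Then*
$$A\Xi+\Xi A^\top+\Xi(\varepsilon Q_\infty-C^\top V^{-1}C)\Xi+W=0\tag{12}$$
*has a stabilizing solution $\Xi\succeq0$. Put $L=\Xi C^\top V^{-1}$, $\hat A=A+\varepsilon\Xi Q_\infty$ and $\hat W=LVL^\top$. Let $K_t$ be the iterates of Theorem 2(3) for the data $(\hat A,B,\hat W,M_2,M_\infty)$. Then each controller*
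$$\dot\xi=(\hat A+BK_t)\xi+L(y-C\xi),\qquad u=K_t\xi\tag{13}$$
*is feasible, with cost at most $[1+(\kappa-1)(1-1/\kappa)^t]J^*_{\rm of}$. The value $J^*_{\rm of}$ is attained by a feasible controller of order $n$.*

The passage to $(\hat A,B,\hat W)$ is the reduction of [3]. We reprove it in Appendix D for completeness. The rate and the attainment come from Theorem 2.

## 5 Analysis via Convex Lifting

### 5.1 A one-step estimate

By (7), the constraint of $\mathcal P_H$ is an inner approximation of the original constraint. The next lemma rests on the fact that this approximation contains a copy of $\mathcal C$, shrunk about the current point by a factor that depends only on the weights.

**Lemma 3.** *Suppose $\theta M\preceq M_\infty\preceq M$ with $0<\theta\le1$. Let $\Sigma\in\mathcal C$ and $H=Z(\Sigma)$. Then $\mathcal P_H$ has a feasible gain. Its central gain $K^+$ lies in $\mathcal K_\beta$, and the corresponding solution $P$ of (5) satisfies*
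$$\langle M,\Sigma_{K^+}\rangle\le\operatorname{tr}(W_HP)\le(1-\theta)\langle M,\Sigma\rangle+\theta\langle M,\Sigma'\rangle\qquad\text{for all }\Sigma'\in\mathcal C.\tag{14}$$

**Proof.** Call $\Sigma'\in\mathcal C$ *strict* if its upper left block is positive definite and $\mathcal R(Z(\Sigma'))\prec0$. Strict points exist by Assumption 1 and Lemma 1. A proper convex combination of a strict point and any point of $\mathcal C$ is strict, so strict points are dense in $\mathcal C$. It suffices to treat a strict $\Sigma'$.

Put $Z'=Z(\Sigma')$ and $\Delta=Z'-H$. Let $\Sigma_\theta=(1-\theta)\Sigma+\theta\Sigma'$ have blocks $X_\theta\succ0$, $Y_\theta$ and $U_\theta$. Since $\mathcal R$ is quadratic,
$$\mathcal R(H+\theta\Delta)=(1-\theta)\mathcal R(H)+\theta\mathcal R(Z')-\varepsilon\theta(1-\theta)\Delta^\top M_\infty\Delta .$$
Adding $\varepsilon\theta^2\Delta^\top N\Delta$ and using (7) gives
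$$\mathcal R_H(H+\theta\Delta)=(1-\theta)\mathcal R(H)+\theta\mathcal R(Z')+\varepsilon\theta\,\Delta^\top(\theta M-M_\infty)\Delta\prec0 .$$

Now $H+\theta\Delta=\Phi_{K_\theta}X_\theta$ with $K_\theta=Y_\theta X_\theta^{-1}$. By Lemma 1, $K_\theta$ is feasible for $\mathcal P_H$, and its stabilizing solution is at most $X_\theta$. Also, $\Sigma_\theta\succeq0$ implies $Y_\theta X_\theta^{-1}Y_\theta^\top\preceq U_\theta$. Hence
$$J_H(K_\theta)\le\operatorname{tr}(QX_\theta)+\operatorname{tr}(RY_\theta X_\theta^{-1}Y_\theta^\top)\le\langle M,\Sigma_\theta\rangle .$$
Lemma 2 gives $\operatorname{tr}(W_HP)=J_H(K^+)\le J_H(K_\theta)$. Theorem 1 gives $K^+\in\mathcal K_\beta$ and $\langle M,\Sigma_{K^+}\rangle\le J_H(K^+)$. ∎

The lemma accepts any point of the closed set $\mathcal C$ and returns a gain in the open set $\mathcal K_\beta$. This will give attainment.

### 5.2 A cost difference identity

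**Lemma 4.** *For $K,K'\in\mathcal K_\beta$, let $E=K'-K$ and $\Delta=Z_{K'}-Z_K$. Then*
$$J(K')-J(K)=2\operatorname{tr}(G_K^\top EX_{K'})+\operatorname{tr}(E^\top R_2EX_{K'})+\varepsilon\operatorname{tr}(\Gamma_K\Delta^\top M_\infty\Delta).\tag{15}$$

**Proof.** Put $D=X_{K'}-X_K$ and $\tilde B=B+\varepsilon X_KK^\top R_\infty$. Then $\Delta=\Phi_KD+\begin{bmatrix}0\\EX_{K'}\end{bmatrix}$ and $G_K=R_2K+\tilde B^\top\Gamma_K$. Expanding $\mathcal R(Z_{K'})-\mathcal R(Z_K)=0$ yields
$$\tilde A_KD+D\tilde A_K^\top+\tilde BEX_{K'}+X_{K'}E^\top\tilde B^\top+\varepsilon\Delta^\top M_\infty\Delta=0.\tag{16}$$
Taking the inner product with $\Gamma_K$ and using (3), we obtain
$$\operatorname{tr}\big((Q_2+K^\top R_2K)D\big)=2\operatorname{tr}(\Gamma_K\tilde BEX_{K'})+\varepsilon\operatorname{tr}(\Gamma_K\Delta^\top M_\infty\Delta).$$
Adding $2\operatorname{tr}(K^\top R_2EX_{K'})+\operatorname{tr}(E^\top R_2EX_{K'})$ to both sides gives (15). ∎

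### 5.3 Proof of Theorem 2

By (4), Lemma 3 applies with $M=\lambda_{\max}M_2$ and $\theta=1/\kappa$.

*Item 1.* Since $M_2\succ0$, the function $\langle M_2,\cdot\rangle$ has compact sublevel sets on $\mathcal C$. Let $\Sigma^\circ$ minimize it. Lemma 3 with $\Sigma=\Sigma'=\Sigma^\circ$ gives $K^*\in\mathcal K_\beta$ such that
$$J(K^*)\le\langle M_2,\Sigma^\circ\rangle\le\langle M_2,\Sigma_K\rangle=J(K)\qquad\text{for all }K\in\mathcal K_\beta.$$

*Item 2.* Apply (14) with $\Sigma=\Sigma_{K_t}$ and $\Sigma'=\Sigma_{K^*}$, and divide by $\lambda_{\max}$.

*Item 3.* By Lemma 2, $K_{\rm c}$ minimizes $\langle M_\infty,\Sigma_K\rangle$ over $\mathcal K_\beta$. Thus
$$\lambda_{\min}J(K_{\rm c})\le\langle M_\infty,\Sigma_{K_{\rm c}}\rangle\le\langle M_\infty,\Sigma_{K^*}\rangle\le\lambda_{\max}J^*.$$
So $J(K_0)-J^*\le(\kappa-1)J^*$, and (9) follows from (8).

*Item 4.* Let $W\succ0$. Every $\Sigma\in\mathcal C$ has $X\succ0$. Indeed, $Xv=0$ forces $Yv=0$, and then $v^\top Wv=v^\top\mathcal R(Z(\Sigma))v\le0$. Hence stationarity is equivalent to $G_K=0$. The minimizer $K^*$ is stationary because $\mathcal K_\beta$ is open. Since $\Gamma_K\succeq0$, identity (15) shows that every stationary point is the strict global minimizer, and that
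$$\operatorname{tr}\big((K-K^*)^\top R_2(K-K^*)X_K\big)\le J(K)-J^*.\tag{17}$$
On a compact sublevel set of $\mathcal C$, the block $X$ is bounded below by a positive multiple of $I$. So (8) and (17) give linear convergence of $K_t$. ∎

## 6 Conclusions

Two-channel mixed $\mathcal H_2/\mathcal H_\infty$ control is single-channel control with an output injection as an additional design variable. For positive definite weights, this gives attainment and a plant-independent complexity bound at every feasible robustness level, for both state and output feedback.

Three questions are not settled here. The first is whether a global method can replace $\kappa$ by $\sqrt\kappa$. The second is whether the rate $O(1/t)$ for singular $Q_2$ can be improved. The third is whether the threshold in Corollary 1(2) can be chosen independently of the initial gain.

## Appendix A. Details for Lemmas 1 and 2

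**Lemma 1.** The equivalences and uniqueness are the bounded real lemma [7, Corollary 13.24], in the form stated in [1, Lemma 1], applied to the system and to its transpose. The trace identity is proved in [1, Appendix A.1].

Put $\tilde F=F+\varepsilon XS$. If $X'$ solves the non-strict inequality, then $D=X'-X$ satisfies $\tilde FD+D\tilde F^\top\preceq-\varepsilon DSD\preceq0$, so $D\succeq0$. Next, let $\Lambda\succ0$ solve $\tilde F\Lambda+\Lambda\tilde F^\top=-I$. The matrix $X+\eta\Lambda$ has residual $-\eta I+O(\eta^2)$, so it satisfies item 2 for small $\eta>0$.

**Lemma 2.** The existence of $P$ is the state-feedback $\mathcal H_\infty$ theorem [4; 7, Theorem 17.6]. Optimality is classical [5, 6]. We check it here because $W$ may be singular.

The matrix $P$ satisfies Lemma 1(4) for the central gain, so that gain is feasible with cost $\operatorname{tr}(WP)$. For any feasible $K$, completing the square gives $\mathcal Q(P_K)\preceq0$. Since $Q\succ0$, both $P$ and $P_K$ are positive definite. Put $F=A+P^{-1}Q$ and $D=P_K^{-1}-P^{-1}$. Then
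$$FD+DF^\top+DQD=P_K^{-1}\mathcal Q(P_K)P_K^{-1}\preceq0.$$
By (5), $-F=P^{-1}\big(A+(\varepsilon W-BR^{-1}B^\top)P\big)^\top P$, which is Hurwitz. Hence $D\preceq0$. This gives $P\preceq P_K$ and $\operatorname{tr}(WP)\le\operatorname{tr}(WP_K)$. ∎

## Appendix B. Proof of Theorem 3

Write $M^{(t)}=M_\infty+\frac t{2\ell}M_2$. Since $M^{(t)}\preceq\frac{t+2}2M_\infty$, Lemma 3 applies at step $t$ with $\theta=2/(t+2)$. Put
$$f=\langle M_2,\Sigma\rangle/\ell,\qquad h=\langle M_\infty,\Sigma\rangle,\qquad e_t=\tfrac2t\langle M^{(t)},\Sigma_{K_t}\rangle-f .$$
Then $J(K_t)-\langle M_2,\Sigma\rangle\le\ell e_t$.

Lemma 3 with $M=M_\infty$ and $\theta=1$ gives $\langle M_\infty,\Sigma_{K_0}\rangle\le h$. The first step therefore satisfies
$$\langle M^{(1)},\Sigma_{K_1}\rangle\le\tfrac13\cdot\tfrac32h+\tfrac23\big(h+\tfrac f2\big),$$
so $e_1\le\frac73h$.

For $t\ge2$, we have $\frac2tM^{(t)}\preceq\frac2{t-1}M^{(t-1)}$. Thus (14) gives
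$$e_t\le\frac t{t+2}e_{t-1}+\frac{4h}{t(t+2)}.$$
The numbers $u_t=(t+1)(t+2)e_t$ satisfy $u_1\le14h$ and $u_t\le u_{t-1}+6h$. Hence $u_t\le6(t+2)h$, that is, $e_t\le6h/(t+1)$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 1

### C.1 Proof of Theorem 4

Let $M=\operatorname{diag}(Q,R)=cM_2$ and $\theta=\lambda_{\min}/c$. Write $\mathcal Q_H$ for the map (5) of $\mathcal P_H$.

**Step 1: The update is a policy improvement for $\mathcal P_H$.** Fix $K\in\mathcal K_\beta$ and drop the subscript $K$. Put $H=Z_K$, $F=A_H+B_HK$ and $S=Q+K^\top RK$. The proof of Theorem 1 gives
$$FX+XF^\top+\varepsilon XSX+W_H=0,\qquad F+\varepsilon XS=\tilde A.$$
By (3), $\Gamma\succ0$, and $\Theta=(c\Gamma)^{-1}$ satisfies $\tilde A\Theta+\Theta\tilde A^\top+\Theta S\Theta=0$. Hence $\Pi=\Theta+\varepsilon X$ satisfies
$$F\Pi+\Pi F^\top+\Pi S\Pi+\varepsilon W_H=0.$$
Its inverse $P=c\Gamma(I+c\varepsilon X\Gamma)^{-1}\succ0$ thus solves $F^\top P+PF+\varepsilon PW_HP+S=0$.

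Let $F_P=F+\varepsilon W_HP$. The equations for $\Pi$ and $\Theta$ give
$$F_P\Pi=-\Pi(F+\Pi S)^\top,\qquad(F+\Pi S)\Theta=-\Theta\tilde A^\top.$$
So $F_P$ has the same spectrum as $\tilde A$ and is Hurwitz. By Lemma 1, $\operatorname{tr}(W_HP)=\operatorname{tr}(SX)=cJ(K)$.

Finally, $B_H^\top=B^\top-\varepsilon(cR_2-R_\infty)KX$, so $B_H^\top\Gamma=G-R_2K(I+c\varepsilon X\Gamma)$. Therefore (10) is exactly $K^+=-R^{-1}B_H^\top P$.

**Step 2: Feasibility and descent.** Put $E=K^+-K$, and define $F_+,S_+$ as $F,S$ with $K^+$ in place of $K$ and the same $H$. Completing the square gives
$$F_+^\top P+PF_++\varepsilon PW_HP+S_+=\mathcal Q_H(P)=-E^\top RE.\tag{18}$$
Since $P,S_+\succ0$, the matrix $F_+$ is Hurwitz. For $\omega\in\mathbb R$ and $w\neq0$, let $x=(j\omega I-F_+)^{-1}W_H^{1/2}w$. Using (18) and $\operatorname{Re}\,x^*P(F_+x+W_H^{1/2}w)=0$, we get
$$\beta^2\|w\|^2-x^*S_+x=\beta^2\|w-\varepsilon W_H^{1/2}Px\|^2+\|R^{1/2}Ex\|^2 .$$
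If the right side vanished, then $x\ne0$ and $F_Px=j\omega x$, which is impossible. The transfer function is strictly proper, so its $\mathcal H_\infty$ norm is less than $\beta$. Thus $K^+$ is feasible for $\mathcal P_H$, and $K^+\in\mathcal K_\beta$ by Theorem 1.

Let $P_+$ be the solution in Lemma 1(4) for $(F_+,S_+,W_H)$. By (18) and minimality, $0\preceq P_+\preceq P$. Theorem 1 gives $cJ(K^+)\le\operatorname{tr}(W_HP_+)$. Since $W_H\succeq W$,
$$0\le\operatorname{tr}\big(W(P-P_+)\big)\le c\,\big(J(K)-J(K^+)\big).\tag{19}$$

**Step 3: Convergence.** Index these quantities by $t$. The costs decrease to a limit $\bar J$. The matrices $\Sigma_{K_t}$ are bounded because $M_2\succ0$. The $P_t$ are bounded because $\operatorname{tr}(WP_t)\le cJ(K_0)$. Hence $H_t$ and $K_{t+1}=-R^{-1}B_{H_t}^\top P_t$ are bounded.

By (19), $P_t-P_{+,t}\to0$. Subtracting the equation for $P_{+,t}$ from (18) then shows that $E_t\to0$.

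Pass to a subsequence along which $\Sigma_{K_t}\to\bar\Sigma\in\mathcal C$ and $P_t\to\bar P$, and put $\bar H=Z(\bar\Sigma)$. By (18), $\mathcal Q_{\bar H}(\bar P)=0$. The matrix
$$\bar F=A_{\bar H}+(\varepsilon W_{\bar H}-B_{\bar H}R^{-1}B_{\bar H}^\top)\bar P$$
is the limit of the Hurwitz matrices $F_{P,t}$, so its spectrum lies in the closed left half-plane.

For any symmetric solution of a Riccati equation, the spectrum of the Hamiltonian matrix consists of the closed-loop eigenvalues and their negatives. By Lemmas 3 and 2, the equation $\mathcal Q_{\bar H}=0$ has a stabilizing solution, so its Hamiltonian has no imaginary eigenvalue. It follows that $\bar F$ is Hurwitz and $\bar P$ is that stabilizing solution. Now (14) gives
$$c\bar J=\operatorname{tr}(W_{\bar H}\bar P)\le(1-\theta)c\bar J+\theta cJ^*.$$
Therefore $\bar J=J^*$. As in Section 5.3, (17) gives $K_t\to K^*$.

**Step 4: The asymptotic rate.** Define the positive definite operator $\mathcal B_K(E)=R_2E(X_K+c\varepsilon X_K\Gamma_KX_K)$. The update is $K^+=K-\frac12\mathcal B_K^{-1}\nabla J(K)$. Its Jacobian at $K=K^*$ is $I-\mathcal B^{-1}\mathcal H$, where $\mathcal B=\mathcal B_{K^*}$ and $\mathcal H=\frac12\nabla^2J(K^*)$.

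Let $D$ and $\Delta=\Phi_KD+\begin{bmatrix}0\\EX\end{bmatrix}$ be the derivatives of $X_K$ and $Z_K$ at $K^*$ in a direction $E$. From (15) and (16),
$$\langle E,\mathcal HE\rangle=\operatorname{tr}(E^\top R_2EX)+\varepsilon\operatorname{tr}(\Gamma\Delta^\top M_\infty\Delta),$$
$$\tilde AD+D\tilde A^\top=-\tilde BEX-XE^\top\tilde B^\top .$$
Stationarity gives $\Gamma\tilde B=-K^\top R_2$. Together with (3), this yields
$$\operatorname{tr}\big(\Gamma D(Q_2+K^\top R_2K)D\big)=-\operatorname{tr}\big(\Gamma D\Gamma(\tilde AD+D\tilde A^\top)\big)=-2\operatorname{tr}(\Gamma DK^\top R_2EX).$$
So the terms containing $D$ cancel in $\operatorname{tr}(\Gamma\Delta^\top M_2\Delta)$, leaving $\operatorname{tr}(E^\top R_2EX\Gamma X)$. Consequently
$$\langle E,\mathcal BE\rangle=\operatorname{tr}(E^\top R_2EX)+\varepsilon\operatorname{tr}(\Gamma\Delta^\top M\Delta).$$
Since $\theta M\preceq M_\infty\preceq M$, we obtain $\theta\mathcal B\preceq\mathcal H\preceq\mathcal B$. The Jacobian therefore has its spectrum in $[0,1-\theta]$, which gives the stated rate. ∎

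### C.2 Proof of Corollary 1

In item 1, $Q_2\succ0$ and $\lambda_{\max}=\alpha^2$, so Theorem 4 applies.

For item 2, let $\Psi(K,\varepsilon)$ be the right side of (11). Its domain consists of the pairs with $\varepsilon\ge0$ and $K$ feasible at level $\varepsilon^{-1/2}$, where feasibility at $\varepsilon=0$ means stability. This domain is relatively open. By the implicit function theorem, $\Psi$ and $\partial_K\Psi$ are continuous on it.

The map $\Psi(\cdot,0)$ is Kleinman's iteration. Under stabilizability and detectability, it preserves stability and converges quadratically to the LQR gain $K_{\rm LQR}$ from every stabilizing gain [16; 17, Chapter 9]. Its derivative at $K_{\rm LQR}$ is zero. Hence there is a closed ball $\mathcal N$ around $K_{\rm LQR}$ on which, for all small $\varepsilon$, the map $\Psi(\cdot,\varepsilon)$ is defined and is a contraction of $\mathcal N$ into itself.

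At $\varepsilon=0$, the orbit of each $K_0\in\mathcal D$ reaches the interior of $\mathcal N$ in finitely many steps. By continuity, the same holds, with all iterates feasible, for all pairs $(K,\varepsilon)$ near $(K_0,0)$. Compactness of $\mathcal D$ gives a common threshold $\bar\beta$. The iterates then converge to a fixed point, at which $G_K=0$. By (15), this point is the global minimizer. ∎

## Appendix D. Proof of Theorem 5

Use hats for the objects of the state-feedback problem with data $(\hat A,B,\hat W,M_2,M_\infty)$.

**Lower bound.** Take a feasible controller, and let $\mathbf X'\succ0$ satisfy
$$\mathbf A\mathbf X'+\mathbf X'\mathbf A^\top+\varepsilon\mathbf X'\mathbf S_\infty\mathbf X'+\mathbf W\prec0.\tag{20}$$
Denote its blocks by $X_{ij}$. Put $\Xi'=X_{11}-X_{12}X_{22}^{-1}X_{21}\succ0$ and $L'=X_{12}X_{22}^{-1}B_c$. Congruence of (20) with $[I\;\;-X_{12}X_{22}^{-1}]$ gives
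$$(A-L'C)\Xi'+\Xi'(A-L'C)^\top+\varepsilon\Xi'Q_\infty\Xi'+W+L'VL'^\top\prec0 .$$
So $-L'^\top$ is feasible for the single-channel plant $(A^\top,C^\top,Q_\infty,\operatorname{diag}(W,V))$. By Lemmas 1 and 2, (12) has a stabilizing solution $\Xi$ with $0\preceq\Xi\preceq\Xi'$. Hence
$$\Sigma=\operatorname{diag}(I,C_c)\big(\mathbf X'-\operatorname{diag}(\Xi,0)\big)\operatorname{diag}(I,C_c)^\top\succeq0 .$$
Its blocks include $X=X_{11}-\Xi$ and $Y=C_cX_{21}$.

Subtracting (12) from the upper left block of (20) gives $\hat{\mathcal R}(Z(\Sigma))\prec0$. This forces $X\succ0$, since $Xv=0$ would give $v^\top\hat{\mathcal R}(Z(\Sigma))v=v^\top\hat Wv\ge0$. By Lemma 1, $YX^{-1}\in\hat{\mathcal K}_\beta$, so Assumption 1 holds for the hatted data. Moreover,
$$\hat J^*\le\hat J(YX^{-1})\le\langle M_2,\Sigma\rangle=\operatorname{tr}(\mathbf S_2\mathbf X')-\operatorname{tr}(Q_2\Xi).$$
Letting $\mathbf X'\to\mathbf X$ shows that $J^*_{\rm of}\ge\operatorname{tr}(Q_2\Xi)+\hat J^*$.

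**Matching controllers.** Let $K\in\hat{\mathcal K}_\beta$, and use (13) with the gain $K$. In the coordinates $(\xi,x-\xi)$, the closed-loop data are
$$\mathbf A=\begin{bmatrix}\hat A+BK&LC\\-\varepsilon\Xi Q_\infty&A-LC\end{bmatrix},\quad\mathbf W=\begin{bmatrix}\hat W&-\hat W\\-\hat W&W+\hat W\end{bmatrix},\quad\mathbf S_i=\begin{bmatrix}Q_i+K^\top R_iK&Q_i\\Q_i&Q_i\end{bmatrix}.$$
The matrix $\mathbf X=\operatorname{diag}(\hat X_K,\Xi)$ solves the closed-loop Riccati equation. Its diagonal blocks are the hatted equation (1) and equation (12). Its off-diagonal block vanishes because $LC\Xi=\hat W$.

The matrix $\mathbf A+\varepsilon\mathbf X\mathbf S_\infty$ is block upper triangular. Its diagonal blocks $\hat A+BK+\varepsilon\hat X_KS_K$ and $A-LC+\varepsilon\Xi Q_\infty$ are Hurwitz. By Lemma 1, the controller is feasible, with cost $\operatorname{tr}(Q_2\Xi)+\hat J(K)$.

Thus $J^*_{\rm of}=\operatorname{tr}(Q_2\Xi)+\hat J^*$. Items 1 and 3 of Theorem 2 allow singular $\hat W$. Since $\operatorname{tr}(Q_2\Xi)\ge0$, they give the attainment and the rate. ∎
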